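# Constrained Distributed Optimization on Clique Trees of Bounded Width: Subpolynomial Communication per Link

Claude

*Autonomous unpublished manuscript*

**Abstract**

A large optimization problem can be divided among populations that share a few variables and exchange a common resource. This paper studies how much the populations must communicate to agree on a solution. The setting is a known clique tree with $M$ populations, $N$ variables and diameter $D$. Each population has a private concave Lipschitz objective and a bounded number of shared variables, and the number of global linear constraints is bounded. For every $\alpha>0$, a deterministic protocol meets the optimal value and the constraints within $\varepsilon$ after $(D+M^\alpha)\,\mathrm{polylog}(MN/\varepsilon)$ steps, with one-bit messages. When $N/\varepsilon$ is polynomial in $M$, the bound is $O(D+M^\alpha)$, while $D$ steps are necessary in general. No smoothness, strong concavity or interior solution is assumed. The proof rests on an entropy inequality for low-rank matrices on a tree. Local computation is unrestricted, and the constants are very large.

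*Key words:* Distributed optimization, clique trees, communication complexity, population games, large-scale systems

## 1 Introduction

Real-time control of a large network requires its subsystems to agree on a decision within one sampling period. Barreiro-Gomez, Quijano and Ocampo-Martinez [3] organize this agreement by dividing a society into cliques, called populations. Each population solves its own problem, and the populations exchange mass through their intersection nodes. Their analysis is asymptotic and in continuous time, and they leave discrete time as further work. Other population dynamics on graphs followed, in continuous time [2] and in discrete time [15]. A quantitative question underlies this architecture: if every population meets the others in only a few variables, must the effort of coordinating them grow substantially with their number?

The available methods pay a polynomial price in the accuracy, the conditioning or the size. First-order methods for nonsmooth problems need polynomially many iterations in $1/\varepsilon$ [17]. The linear rates of the message-passing method in [7] depend on a condition number. Dynamic programming on a grid uses tables of size polynomial in $M/\varepsilon$, and the bounds for dual dynamic programming are of a similar kind [14].

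Interior-point methods reach high accuracy, and a Newton step can be computed by one pass over a clique tree [13]. However, their iteration bound is of order $\sqrt M\log(M/\varepsilon)$ [16]. The square root remains in the iteration count of the nearly linear-time algorithm for linear programs of small treewidth [9]. For black-box objectives, nearly linear totals of oracle calls and of bits are known [8,11], but those algorithms are sequential.

The main contribution of this paper is a protocol that removes this polynomial price on clique trees of bounded width, with a bounded number of global constraints and unrestricted local computation. For any fixed $\alpha>0$, and for $N/\varepsilon$ polynomial in $M$, it uses a *constant* number of exchanges across the tree and $O(M^\alpha)$ bits per link. Its running time $O(D+M^\alpha)$ replaces the order $D\sqrt M$ of path following, and is optimal up to a constant when $D\ge M^\alpha$. To the best of our knowledge, no such bound was known even for linear programs of bounded treewidth. The protocol keeps the populations and the mass exchange of [3], but it does not use replicator dynamics.

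The populations submit feasible offers, as in inner polyhedral approximation [4,6]. The new element is a proof that, on a tree, short lists of requests prepare the populations for all relevant solutions at once. This follows from an entropy inequality for low-rank matrices. One of its lemmas adapts an argument from Austin's proof of the weak Pinsker property [1].

Section 2 states the model and the main theorem. Section 3 gives the protocol, assuming that the short lists exist. Section 4 proves the entropy inequality, and Section 5 derives the lists from it. Section 6 treats the social mass constraint, local constraints and a class of stable games without a potential. Section 7 discusses the limitations.

**Notation**

Vectors are bold, and a super-index $p$ refers to a population. Logarithms have base two. Entropy and mutual information are denoted by $H$ and $I$, and all random variables take finitely many values. For a convex cone $P$ clear from the context, $\mathbf a\succeq\mathbf z$ means $\mathbf a-\mathbf z\in P$, and then $\mathbf a$ is said to *dominate* $\mathbf z$. Constants in $O(\cdot)$ may depend on the parameters $w$, $L$ and $\alpha$ below.

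## 2 Preliminaries

The society has nodes $\mathcal V=\{1,\dots,N\}$ and populations $\mathcal P=\{1,\dots,M\}$, with $M\ge2$. Population $p$ contains the nodes $\mathcal V^p$, and these sets cover $\mathcal V$. Its *intersection nodes* $\mathcal I^p$ are those that also belong to another population. Writing $\mathbf x^p$ for the restriction of $\mathbf x$ to $\mathcal V^p$, the problem is

$$
f^\star=\max\Big\{f(\mathbf x)=\sum_{p\in\mathcal P}f^p(\mathbf x^p)\ :\ \mathbf A\mathbf x=\mathbf b,\ \ \mathbf x\in[0,1]^N\Big\},\tag{1}
$$

where $\mathbf A\in[-1,1]^{L\times N}$. Each node is owned by one of the populations containing it. Assigning each column of $\mathbf A$ to its owner gives $\mathbf A\mathbf x=\sum_p\mathbf A^p\mathbf x^p$.

**Assumption 1** *The populations are the vertices of a tree $\mathcal T$ in which the populations containing any given node form a subtree. The diameter of $\mathcal T$ is $D$.*

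**Assumption 2** *The width is at most $w$, i.e., $|\mathcal I^p|\le w$ for all $p$.*

**Assumption 3** *Problem (1) is feasible, and each $f^p$ is concave and 1-Lipschitz for $\|\cdot\|_\infty$ on its unit box.*

After adding constants, $0\le f^p\le1$. Other Lipschitz constants are handled by rescaling $\varepsilon$.

**Example 2.1** If the cliques of [3] are joined without forming a cycle, Assumption 1 holds. Societies with cycles are also covered. For a graph of treewidth less than $w$, the bags of a tree decomposition satisfy Assumptions 1 and 2, and messages then travel along that decomposition. □

The tree, the sets $\mathcal V^p$, the owners and $\mathbf b$ are public. Only population $p$ knows $f^p$ and $\mathbf A^p$. In one *step*, each link of $\mathcal T$ can carry one bit in each direction. Local computation is free.

**Theorem 1** *For all $w$, $L$ and $\alpha\in(0,1)$ there is a constant $C$ with the following property. Under Assumptions 1–3, let $\varepsilon\in(0,1)$ and*

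$$\Lambda=\frac{\log(MN/\varepsilon)}{\log M}.$$

*There is a deterministic protocol that stops within $C\Lambda^C(D+M^\alpha)$ steps and sends at most $C\Lambda^CM^\alpha$ bits over each link. At the end, each population knows its part of one vector $\mathbf x\in[0,1]^N$ satisfying*

$$f(\mathbf x)\ge f^\star-\varepsilon,\qquad\|\mathbf A\mathbf x-\mathbf b\|_\infty\le\varepsilon .$$

A *cluster* is a set $v$ of populations. Its *ports* $\partial v$ are the nodes that belong both to a population in $v$ and to one outside $v$. Its *hull* is the smallest subtree of $\mathcal T$ containing it. The following balancing argument is standard (see, e.g., [5]).

**Proposition 1** *For every integer depth of at least $4\log M+2$, there is a complete binary tree of clusters with that depth and with root $\mathcal P$, in which each cluster is the disjoint union of its children. Empty clusters are allowed. Each leaf has at most one population, each cluster has at most $6w$ ports, and hulls at the same depth share no link.*

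**PROOF.** Given weights on the populations of $v$, choose a vertex $p$ of $\mathcal T$ such that each component of $\mathcal T-p$ has at most half of the weight. Pieces of at most half of the weight can be arranged in two groups, each with at most two thirds. Split $v$ accordingly, placing $p$ on one side if $p\in v$. The two hulls share no link, and by Assumption 1 all new ports lie in $\mathcal I^p$.

Alternate between two choices of weights. The first gives weight one to each population of $v$ and treats $p$ as a further piece. If $|v|\ge2$, it reduces the number of populations by a factor $2/3$ and adds at most $w$ ports. The second charges each port to one population of $v$ containing it. A port outside $\mathcal I^p$ occurs in only one component, so $6w$ ports become at most $4w+w$. The port bounds thus alternate between $5w$ and $6w$.

After $2\lceil\log_{3/2}M\rceil\le4\log M+2$ levels, no cluster has two populations. Add empty clusters to complete the tree. ■

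## 3 Nested exchange of offers

Set

$$d=6w+L+2,\qquad J=\lceil12/\alpha\rceil,\qquad\gamma=\frac{\alpha}{3(4+5d)}.$$

Let $h$ be the least multiple of the integer $h_0$ of Proposition 2 below such that $Jh\ge4\log M+2$. Apply Proposition 1 with depth $Jh$, so that $2^{Jh}=O(M^4)$.

The clusters at depth $ih$ form *tier* $i$. Each nonempty cluster in a tier is coordinated by one of its populations. Empty clusters have no private data and are simulated. For $i<J$, the *members* of a cluster in tier $i$ are its $2^h$ descendants in tier $i+1$.

### 3.1 Offers and configurations

Let $n_v$ be the number of leaves below $v$, empty ones included, and let $\kappa=\varepsilon/(3\cdot2^{Jh})$. The *offers* of $v$ form the closed convex cone $K_v$ generated by the vectors $(1,\mathbf x_{\partial v},\sigma,\mathbf m)$ with $\mathbf x\in[0,1]^N$ and

$$
-2n_v\le\sigma\le\sum_{p\in v}f^p(\mathbf x^p),\qquad\Big\|\mathbf m-\sum_{p\in v}\mathbf A^p\mathbf x^p\Big\|_\infty\le n_v\kappa .\tag{2}
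$$

An offer thus specifies port values, a payoff and a use of the resources. Its dimension is at most $d$, and its first coordinate is denoted by $z_0$.

Let $\kappa'=\kappa/(4N)$ and $\mathbf e_v=(1,\kappa'\mathbb 1,-n_v,\mathbf 0)$. Let $P_v^0$ be the cone generated by the vectors $\mathbf e_v+\mathbf z$ with $z_0=0$ and $\|\mathbf z\|_\infty\le\kappa'$. It is public and contained in $K_v$. There is an integer $R=(MN/\varepsilon)^{O(1)}$, $R\ge3$, such that

$$
\|\mathbf z\|_\infty\le1/R\ \Rightarrow\ \mathbf e_v+\mathbf z\in P_v^0,\qquad\quad\mathbf z\in K_v\ \Rightarrow\ \|\mathbf z\|_\infty\le Rz_0 .\tag{3}
$$

For $\eta>0$, the *rounding* $\hat{\mathbf a}$ of $\mathbf a$ is a point of the grid of spacing $\eta/R$ nearest to $\mathbf a+2\eta\mathbf e_v$. For any convex cone containing $P_v^0$, (3) gives

$$
\mathbf a+\eta\mathbf e_v\preceq\hat{\mathbf a}\preceq\mathbf a+3\eta\mathbf e_v .\tag{4}
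$$

Fix a cluster $v$ with members $u$. A *configuration* is a tuple $\mathbf z=(\mathbf z_u)$ of vectors, not necessarily offers, that agree in the first coordinate and on all shared ports. Configurations form a linear space, which contains $\mathbf e=(\mathbf e_u)$.

For a cluster $v'$ between $v$ and its members, define $\mathbf z_{v'}$ by keeping the first coordinate and the ports of $v'$, and adding the parts $(\sigma,\mathbf m)$ of the members below $v'$. By (2), $K_v$ consists exactly of the vectors $\mathbf z_v$ of configurations with all $\mathbf z_u\in K_u$.

The coordinator of $v$ stores, for each member, the cone $P_u\subseteq K_u$ generated by $P_u^0$ and all offers received from $u$. Dominance refers to these cones. A configuration is *certified* if all $\mathbf z_u\in P_u$.

The vectors $\mathbf z_v$ of certified configurations form a cone $\bar P_v\subseteq K_v$. It contains $P_v^0$, since a perturbation of $\mathbf e_v$ can be lifted by changing the ports of $v$ and the part $(\sigma,\mathbf m)$ of one member. For a leaf, set $\bar P_v=K_v$.

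### 3.2 Short lists

A norm is *$\rho$-bounded* if it lies between $\|\cdot\|_\infty/\rho$ and $\rho\|\cdot\|_\infty$. The next proposition is proved in Section 5.

**Proposition 2** *There are $h_0$ and $C_0\ge1$, depending only on $d$ and $\gamma$, such that the following holds when $h$ is a multiple of $h_0$. Let $\lambda=C_02^{\gamma h}$, and fix the cones $P_u$ and a $\rho$-bounded norm with $\rho\ge R$. There are lists $\mathcal U_u\subset P_u$ such that:*

*i) each list has at most $\lambda\log\rho$ elements, and each element satisfies $\mathbf a\succeq\rho^{-3}\mathbf e_u$ and $a_0\le3d\rho$;*

*ii) for every certified $\mathbf z$ with $\|\mathbf z_v\|\le1$, there is a certified $\mathbf y$ with $\|\mathbf y_v\|\le\lambda$ such that each $\mathbf y_u$ dominates a convex combination of elements of $\mathcal U_u$ that dominate $\mathbf z_u$.*

The proposition involves only data known to the coordinator, who can therefore choose the lists without communication.

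**Remark 1** *With $\lambda$ of order $2^h$, the proposition would be elementary: bound the offers of each member separately and add the resulting configurations. Its content is that the exponent $\gamma$ can be arbitrarily small.* ◇

### 3.3 Answering a request

A *request* to $v$ consists of a $\rho$-bounded norm and a tolerance $\delta\in[1/\rho,1)$. An *answer* is a finite subset of $\bar P_v$ that contains a point within distance $\delta$ of every offer of norm at most one.

**Lemma 1** *A request can be answered with at most $(17/\delta)^d$ points of $O(\log\rho)$ bits each. A leaf needs no communication to do so. Any other coordinator needs $O(1+\log\rho/\log(4/\delta))$ iterations. In each iteration it sends at most $\lambda\log\rho$ simultaneous requests to each member. These have tolerance $\delta'=\delta/(24d\lambda)$ and $\rho^{O(1)}$-bounded norms described by $O(\log\rho)$ bits.*

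**PROOF.** Let $\mathcal Z$ be the set of configurations with all $\mathbf z_u\in K_u$ and $\|\mathbf z_v\|\le1$. The coordinator maintains a number $t$ with the following property:

$$
\text{for each }\mathbf z\in\mathcal Z\text{ there is }\mathbf y\text{ such that }\mathbf y\text{ and }\mathbf z+\mathbf y\text{ are certified and }\|\mathbf y_v\|\le t.\tag{5}
$$

By (3), this holds initially with $\mathbf y=R^2\rho\,\mathbf e$ and $t=R^3\rho^2$.

For one iteration, let $\bar t=\max\{t,1\}$ and multiply the lists of Proposition 2 by $3\bar t$. For each list element $\mathbf a$, let $\|\cdot\|_{\mathbf a}$ be the norm with unit ball $\{\mathbf c:\mathbf a\pm\mathbf c\in P_u\}$. It is $\rho^{O(1)}$-bounded by (3) and part i). Taking coordinates in an Auerbach basis, multiplying by $3/4$ and rounding gives a matrix $\mathbf Q$ with entries of $O(\log\rho)$ bits and

$$\|\mathbf c\|_{\mathbf a}/(2d)\le\|\mathbf Q\mathbf c\|_\infty\le\|\mathbf c\|_{\mathbf a}.$$

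The coordinator sends $u$ the request with norm $\|\mathbf Q\,\cdot\|_\infty$ and tolerance $\delta'$, and adds the answer to $P_u$.

Take $\mathbf z\in\mathcal Z$ and $\mathbf y$ as in (5), and use the cones before the update. The configuration $\mathbf z+2\mathbf y$ is certified, and $\|\mathbf z_v+2\mathbf y_v\|\le3\bar t$. If a list element $\mathbf a$ dominates $\mathbf z_u+2\mathbf y_u$, then $\mathbf a\pm\mathbf z_u\in P_u$. The corresponding answer therefore contains a point $\mathbf c$ with $\|\mathbf z_u-\mathbf c\|_{\mathbf a}\le2d\delta'$, which implies

$$\mathbf z_u+2d\delta'\mathbf a\in\mathbf c+P_u .$$

Thus $\mathbf z_u+2d\delta'\mathbf a$ lies in the updated cone, and the same holds for convex combinations of such elements $\mathbf a$.

Part ii) supplies a certified $\mathbf y'$ that dominates these combinations, with $\|\mathbf y'_v\|\le3\bar t\lambda$. Hence $\mathbf z+2d\delta'\mathbf y'$ is certified after the update, and (5) holds with $\delta\bar t/4$ in place of $t$.

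After the stated number of iterations, $t=\delta/4$. Every offer of norm at most one is then within $\delta/4$ of $\{\mathbf c\in\bar P_v:\|\mathbf c\|\le2\}$. At a leaf this is true from the start. Choose a maximal $\delta/4$-separated subset of that set. By comparison of volumes it has at most $(17/\delta)^d$ points. Round them with $\eta=\rho^{-5}$. By (3) and (4), they remain in $\bar P_v$ and move by at most $3\rho R\eta\le\delta/2$. ■

### 3.4 The complete protocol

**PROOF of Theorem 1.** The root has no ports, and $\mathbf z^\star=(1,f^\star,\mathbf b)$ is one of its offers. Call a point $(1,\sigma,\mathbf m)$ of its cone $\bar P_{\mathcal P}$ *acceptable* if $\|\mathbf m-\mathbf b\|_\infty\le\varepsilon/3$.

The root maintains numbers $s$ and $\Theta$ with $f^\star\le s+\Theta$, starting from $s=0$ and $\Theta=M$. It issues to itself the request with tolerance $\delta=M^{-\gamma}/4$ and norm

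$$\max\big\{|z_0|,\ |\sigma-sz_0|/\Theta,\ \|\mathbf m-z_0\mathbf b\|_\infty/\varepsilon\big\}.$$

If $f^\star\ge s$, as is true initially, then $\mathbf z^\star$ has norm at most one. The answer contains a point within $\delta$ of it. Dividing this point by its first coordinate gives an acceptable point with $\sigma\ge f^\star-3\delta\Theta$.

The root sets $s$ to the best acceptable payoff found so far and replaces $\Theta$ by $3\delta\Theta$. This preserves $f^\star\le s+\Theta$, also when $f^\star<s$. After $O(\Lambda)$ requests, the root has an acceptable point with $\sigma\ge f^\star-\varepsilon/2$.

This point is now distributed. A coordinator lifts its point to a certified configuration and sends the components to its members with precision $\zeta$. Since $P_u\subseteq\bar P_u$, each member can choose a point of $\bar P_u$ within $2\zeta$ of its component and continue. Each leaf finally chooses a local vector $\mathbf x^p$ realizing its offer.

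The first coordinates of the leaf offers differ from one by $O(\zeta)$, and copies of a node differ by $O(\zeta)$. The sum of their parts $(\sigma,\mathbf m)$ differs from that of the root by $O(2^{Jh}\zeta)$. Each owner now rounds its variables to precision $\zeta$ and sends the shared ones along their subtrees, at most $w$ of them per link. For a suitable $\zeta=(MN/\varepsilon)^{-O(1)}$, (2) and Assumption 3 give the two required inequalities.

It remains to count the communication. Simultaneous requests are processed together, on a schedule given by the bounds of Lemma 1. Since $J$ is constant, all requests have $\log\rho=O(\Lambda\log M)$, and all tolerances lie between $\Omega(M^{-5\gamma})$ and $M^{-\gamma}$. Each request takes $O(\Lambda)$ iterations, so there are $O(\Lambda^{J+1})$ exchanges between coordinators and members.

A cluster receives at most $(\lambda\log\rho)^J$ simultaneous requests. In one exchange, a coordinator therefore sends or receives at most

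$$O\big(2^h(\lambda\log\rho)^JM^{5\gamma d}\log\rho\big)=O\big(M^{4/J+4\gamma+5\gamma d}(\Lambda\log M)^{J+1}\big)=O(M^\alpha\Lambda^{J+1})$$

bits. These bits travel inside its hull, and hulls in one tier share no link. With pipelining, an exchange takes $O(D+M^\alpha\Lambda^{J+1})$ steps. The final distribution fits within the same bounds. ■

## 4 Entropy analysis

This section is independent of the optimization problem. Fix an integer $r$. An *instance* consists of:

- a complete $k$-ary tree of depth $g$, with root $o$;
- a finite set $\Omega$ of scenarios;
- for each vertex $v$, a matrix $B_v$ on $\Omega\times\Omega$ with positive entries and rank at most $r$;
- a random pair $(\omega,V)$ formed by a scenario and a leaf, with any joint law.

The matrices must satisfy, entry by entry,

$$\sum_{u\text{ child of }v}B_u\le B_v.\tag{6}$$

For distributions $\mu,\mu'$ on $\Omega$, let $W_v(\mu,\mu')$ be the maximum of $\mathbb E\log B_v(\omega,\omega')$ over their couplings. By linear programming duality, there are positive functions $\varphi,\psi$ on the two supports with

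$$B_v(\omega,\omega')\le\varphi(\omega)\psi(\omega'),\qquad W_v(\mu,\mu')=\mathbb E_\mu\log\varphi+\mathbb E_{\mu'}\log\psi .\tag{7}$$

The first relation is an equality on the support of an optimal coupling.

A *label* is a random variable $G$ jointly distributed with $(\omega,V)$. Write $\mu$ for the law of $\omega$ and $\mu_{V,G}$ for its conditional law. The *growth* of $G$ is

$$\Gamma(G)=\mathbb E\,W_V(\mu_{V,G},\mu_{V,G})+H(V\mid\omega)-W_o(\mu,\mu).$$

Each scenario divides a unit budget among the leaves, with shares $\mathbb P(V=u\mid\omega)$. The growth measures, on a logarithmic scale, how far the matrix entries among equally labelled scenarios exceed these shares.

**Theorem 2** *For all $r,q\ge1$ and $\theta>0$ there is an integer $h_0$ such that every instance on a binary tree whose depth $h$ is a multiple of $h_0$ has a label with*

$$qH(G\mid V)+\Gamma(G)\le\theta h .$$

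### 4.1 Changing the coupling

The rank is used only in the following lemma.

**Lemma 2** *For any $v$, $\mu$ and $\mu'$, there are decompositions $\mu=\sum_\tau\pi_\tau\mu_\tau$ and $\mu'=\sum_\tau\pi_\tau\mu'_\tau$, with at most $17^{2r}$ terms, having this property: if $\tau$ is drawn from $\pi$, and $(\omega,\omega')$ from any coupling of $\mu_\tau$ and $\mu'_\tau$, then*

$$\mathbb E\log B_v(\omega,\omega')\ge W_v(\mu,\mu')-1.$$

**PROOF.** The matrix $B_v(\omega,\omega')/(\varphi(\omega)\psi(\omega'))$ has rank at most $r$ and entries in $(0,1]$. By comparison of volumes, its rows fall into at most $17^r$ classes of diameter at most $1/4$ in $\|\cdot\|_\infty$. The same is true of its columns.

Draw a pair from an optimal coupling, let $\tau$ record its row class and column class, and let $\mu_\tau,\mu'_\tau$ be the conditional marginals. Each resulting rectangle contains an entry equal to one, so all its entries are at least $1/2$. The claim follows from (7). ■

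### 4.2 Scenarios that divide their budgets alike

Let $V_t$ be the ancestor of $V$ at depth $t$, and let $U_t\in\{1,\dots,k\}$ be the step from $V_{t-1}$ to $V_t$. The *color* $Y_t$ is the integer vector

$$Y_t(i)=\big\lceil k\,\mathbb P(U_t=i\mid\omega,V_{t-1})\big\rceil,\qquad i=1,\dots,k.$$

It is a function of $(\omega,V_{t-1})$. Its entries sum to at most $2k$, so it takes at most $2^{3k}$ values. Gibbs' inequality, applied to $Y_t/(2k)$, gives

$$H(U_t\mid Y_t)\le H(U_t\mid\omega,V_{t-1})+1.\tag{8}$$

Write $Y=(Y_1,\dots,Y_g)$.

**Lemma 3** *Let $(\omega,\omega',V)$ be a triple in which $(\omega',V)$ has the same law as $(\omega,V)$, and let $Y'$ be the colors of $\omega'$. Let $E_t=(Y_t,Y'_t)$ when the two colors differ, and let $E_t$ be a fixed symbol otherwise. Then, with $E=(E_1,\dots,E_g)$,*

$$\mathbb E\log B_V(\omega,\omega')+H(V\mid\omega)-W_o(\mu,\mu)\le(17r+2)g+2H(E).$$

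**PROOF.** Define

$$S_t=(V_t,Y_{\le t},Y'_{\le t}),\qquad S_t^-=(V_{t-1},Y_{\le t},Y'_{\le t}).$$

Let $a_t$ be the expectation of $W_{V_t}$ evaluated at the conditional laws of $\omega$ and $\omega'$ given $S_t$. Then $a_0=W_o(\mu,\mu)$ and $a_g\ge\mathbb E\log B_V(\omega,\omega')$.

Fix $t$. Given $S_t$, apply Lemma 2, draw $\tau$, and draw $X\sim\mu_\tau$ and $X'\sim\mu'_\tau$ independently. The pairs $(X,S_t)$ and $(X',S_t)$ have the laws of $(\omega,S_t)$ and $(\omega',S_t)$. Since $S_t$ determines $S_{t-1}$,

$$a_t\le1+\mathbb E\log B_{V_t}(X,X'),\qquad\mathbb E\log B_{V_{t-1}}(X,X')\le a_{t-1}.$$

By (6), the ratios $B_u(X,X')/B_{V_{t-1}}(X,X')$ sum to at most one over the children $u$. Gibbs' inequality yields

$$a_t\le a_{t-1}+1-H(U_t\mid X,X',S_t^-).\tag{9}$$

The variables $X$ and $X'$ are independent given $(U_t,\tau,S_t^-)$, and $2H(\tau)\le17r$. Hence

$$
\begin{aligned}
I(U_t;X,X'\mid S_t^-)&\le I(U_t,\tau;X\mid S_t^-)+I(U_t,\tau;X'\mid S_t^-)\\
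&\le I(U_t;\omega\mid S_t^-)+I(U_t;\omega'\mid S_t^-)+17r.
\end{aligned}
$$

Insert this in (9), and bound $H(U_t\mid S_t^-)$ by (8):

$$a_t-a_{t-1}\le17r+2+H(U_t\mid\omega,V_{t-1})-H(U_t\mid\omega,S_t^-)-H(U_t\mid\omega',S_t^-).\tag{10}$$

The triple $(\omega,V_{t-1},E)$ determines $S_t^-$. By the chain rule,

$$\sum_tH(U_t\mid\omega,S_t^-)\ge H(V\mid\omega,E)\ge H(V\mid\omega)-H(E).$$

The same bound holds for $\omega'$. Summing (10) over $t$ proves the lemma. ■

### 4.3 Nearly independent colors

Suppose that $n$ divides $g$, and cut $Y$ into consecutive words $Y^1,\dots,Y^n$ of equal length. Their conditional total correlation is

$$T(G)=\sum_{i=1}^nH(Y^i\mid V,G)-H(Y\mid V,G)\ge0 .$$

The first two steps of the next proof follow ideas of Austin [1]. Only a bound on variances is needed here, so a short proof is possible.

**Lemma 4** *Let $c=17r+4$. There are $n$ and $C_1\ge1$, depending only on $r$ and $k$, such that the following holds when $n$ divides $g$. For every label $G$ there is a label $G'$ with*

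$$H(G'\mid V,G)\le C_1T(G),\qquad\Gamma(G,G')\le cg .$$

**PROOF.** Choose $\eta\in(0,1/4)$ with $H_2(2\eta)+12k\eta\le1/2$, where $H_2$ is the binary entropy. Set

$$\nu=\frac{\eta^2}{4\cdot17^{2r}},\qquad n=\lceil8/\nu\rceil,\qquad C_1=\frac4{\eta\nu}.$$

Condition on a value of $(V,G)$, and let $T$ be the total correlation of the words under this conditioning.

*Step 1: removing a few words.* Start with $\mathcal N=\{1,\dots,n\}$. Remove an index $i$ whenever $I(Y^i;Y^{\mathcal N\setminus i})>T/(\eta n)$. A removal lowers the total correlation of the remaining words by this mutual information, so at most $\eta n$ indices are removed. For the final set, define the dual total correlation

$$T^*=H(Y^{\mathcal N})-\sum_{i\in\mathcal N}H(Y^i\mid Y^{\mathcal N\setminus i}).$$

Then $T^*\le\sum_{i\in\mathcal N}I(Y^i;Y^{\mathcal N\setminus i})\le T/\eta$. By the chain rule, $T^*$ is nonnegative under any further conditioning.

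*Step 2: adding bits.* Define the distance between two values of $Y^{\mathcal N}$ as $1/n$ times the number of differing words. Start with a constant $G'$. For each value of $G'$, choose a 1-Lipschitz function $\chi$ with values in $[0,1]$ and largest conditional variance. If this variance exceeds $\nu$ on average, append to $G'$ a bit $b$ that equals one with probability $\frac14+\frac12\chi(Y^{\mathcal N})$.

Pinsker's inequality, and the bound on relative entropy by the chi-square divergence, give

$$I(b;Y^{\mathcal N}\mid G')\ge\nu/2,\qquad I(b;Y^i\mid Y^{\mathcal N\setminus i},G')\le2/n^2 .$$

Thus the bit lowers the conditional value of $T^*$ by at least $\nu/2-2/n\ge\nu/4$. The process stops after at most $C_1T$ bits. Averaging over $(V,G)$ proves the first claim.

*Step 3: coupling.* Condition also on $G'$, and let $\nu'$ be the largest conditional variance, so that $\mathbb E\nu'\le\nu$. Apply Lemma 2 to two copies of the conditional law of $\omega$.

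By Cauchy–Schwarz, passing to $\mu_\tau$ or $\mu'_\tau$ changes the mean of a 1-Lipschitz function of $Y^{\mathcal N}$ by at most $\sqrt{\nu'/\pi_\tau}$. By Kantorovich–Rubinstein duality, $\mu_\tau$ and $\mu'_\tau$ can therefore be coupled so that their words have expected distance at most $2\sqrt{\nu'/\pi_\tau}$. The average of this bound over $\tau$ and $G'$ is at most $2\cdot17^r\sqrt\nu=\eta$.

Including the removed words, the expected fraction of differing colors is at most $2\eta$. Hence

$$H(E)\le g\big(H_2(2\eta)+12k\eta\big)\le g/2 .$$

Lemmas 2 and 3 give $\Gamma(G,G')\le1+(17r+2)g+g\le cg$. ■

### 4.4 Induction over scales

The constant $c$ does not depend on $k$, whereas the trivial bound on the growth is $g\log k$. The remaining difficulty is that a label chosen at one scale can create correlation at another. The induction compensates for this by charging slightly more for labels at smaller scales.

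**PROOF of Theorem 2.** Choose an integer $j>(c+2)/\theta$ and let $k=2^j$. Keeping every $j$-th level turns a binary instance into a $k$-ary one. Take $n$ and $C_1$ from Lemma 4, and let $\xi=1/(3k)$, so that $\xi H(Y\mid V)\le g$.

For an integer $m$ to be chosen, set $q_i=q+2\xi(m-i)$, $0\le i\le m$. Fix any integer $\ell\ge1$. For a $k$-ary instance of depth $g=\ell n^i$, define

$$\Phi_i=\frac1g\Big(\inf_G\big[q_iH(G\mid V)+\Gamma(G)\big]+\xi H(Y\mid V)\Big),$$

and let $A_i$ be its supremum over all such instances. Since $B_V\le B_o$, a constant label has growth at most $H(V\mid\omega)\le jg$. Thus $A_0\le j+1$.

Consider an instance of depth $g=\ell n^{i+1}$, and let $t_b=bg/n$. Construct labels $G_1,\dots,G_n$ in order. Given $(V_{t_{b-1}},G_{<b})$, the conditional law of $(\omega,V_{t_b})$ defines an instance of depth $\ell n^i$. Draw $G_b$ by a nearly optimal rule for that instance, using only $(\omega,V_{t_b},G_{<b})$ and fresh randomness. The errors in these infima are arbitrarily small and are omitted below.

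By construction, $G_{<b}$ and $V$ are independent given $(\omega,V_{t_{b-1}})$. The colors of the $b$-th conditional instance are therefore exactly $Y^b$. For the same reason, the averaged growths of these instances telescope to $\Gamma(G)$, where $G=(G_1,\dots,G_n)$. Adding their bounds, and using that conditioning reduces entropy, gives

$$q_iH(G\mid V)+\Gamma(G)+\xi\sum_bH(Y^b\mid V,G)\le gA_i .$$

Moreover,

$$\sum_bH(Y^b\mid V,G)\ge H(Y\mid V)-H(G\mid V)+T(G).$$

Let $\beta=(H(G\mid V)+T(G))/g$. Since $q_i=q_{i+1}+2\xi$, the label $G$ shows that

$$\Phi_{i+1}\le A_i-\xi\beta .\tag{11}$$

The label $(G,G')$ of Lemma 4 shows that

$$\Phi_{i+1}\le c+1+C_1q_{i+1}\beta .\tag{12}$$

Eliminate $\beta$ between (11) and (12), and take the supremum over instances:

$$\Big(1+\frac{\xi}{C_1q_{i+1}}\Big)(A_{i+1}-c-1)\le A_i-c-1 .$$

Consequently,

$$A_m\le c+1+j\prod_{i=0}^{m-1}\Big(1+\frac{\xi}{C_1(q+2\xi i)}\Big)^{-1}.$$

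The harmonic series diverges, so some $m$ independent of $\ell$ gives $A_m\le c+2<\theta j$. The theorem follows with $h_0=jn^m$. ■

## 5 Construction of the lists

**PROOF of Proposition 2.** Apply Theorem 2 with $r=d+1$, $q=2/\gamma$ and $\theta=\gamma/2$ to obtain $h_0$.

*Step 1: prices.* For any tuple $\mathbf c=(\mathbf c_u)$, define

$$\Psi(\mathbf c)=\inf\{\|\mathbf y_v\|:\ \mathbf y\text{ is a configuration and }\mathbf y_u\succeq\mathbf c_u\text{ for all }u\}.$$

This function is sublinear, and it is finite by (3). Hence it is the support function of a compact convex set $\mathcal S$ of tuples $\mathbf s=(\mathbf s_u)$.

Since $\Psi$ vanishes when all $\mathbf c_u\in-P_u$, each $\mathbf s_u$ is nonnegative on $P_u$. Also, for every configuration $\mathbf z$,

$$\Big|\sum_u\mathbf s_u^\top\mathbf z_u\Big|\le\|\mathbf z_v\|.\tag{13}$$

Suppose that $\mathbf z_{v'}=\mathbf 0$ for an intermediate cluster $v'$. Replacing by zero the components that are not below $v'$ gives a configuration whose vector at $v$ is zero. By (13), the sum of $\mathbf s_u^\top\mathbf z_u$ over the members below $v'$ vanishes. For a general configuration, this partial sum is therefore a linear function of $\mathbf z_{v'}$ alone.

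*Step 2: matrices.* Let $\eta=\rho^{-3}$. A scenario is a pair $\omega=(\mathbf z,\mathbf s)$, with $\mathbf z$ certified, $\|\mathbf z_v\|\le1$ and $\mathbf s\in\mathcal S$. Put $\bar{\mathbf z}=\mathbf z+3\eta\mathbf e$, so that $\|\bar{\mathbf z}_v\|\le2$. Define

$$B_{v'}(\omega,\omega')=\sum_{u\text{ below }v'}\big(\mathbf s_u'^{\top}\bar{\mathbf z}_u+2^{-h}\big).$$

These matrices satisfy (6) and have entries in $[2^{-h},3]$. By Step 1, their rank is at most $d+1$.

*Step 3: fractional lists.* Let $\mathcal A_u$ be the set of roundings, with parameter $\eta$, of the points of $P_u$ whose first coordinate is at most $2d\rho$. It has $\rho^{O(1)}$ elements, all satisfying the two inequalities in i). It contains $\hat{\mathbf z}_u$ for every scenario.

Consider distributions $\pi_u$ on $\mathcal A_u$ with all weights at least $1/(2|\mathcal A_u|)$, and define

$$c_u(\omega)=\Bigg(\sum_{\mathbf a\in\mathcal A_u:\ \mathbf a\succeq\hat{\mathbf z}_u}\pi_u(\mathbf a)\,(\mathbf s_u^\top\mathbf a+2^{-h})^{-1/q}\Bigg)^{-q}.$$

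We claim that the distributions can be chosen so that

$$\sum_uc_u(\omega)\le\lambda_0:=12d\,(2h+6)^q\,2^{\gamma h/2}\quad\text{for every }\omega.\tag{14}$$

By compactness, it suffices to treat a finite set of scenarios. The maximum of $\log\sum_uc_u(\omega)$ over that set equals the maximum of

$$\mathbb E\log c_V(\omega)+H(V\mid\omega)\tag{15}$$

over all joint laws of a scenario and a member. Expression (15) is continuous, concave in the joint law and convex in $(\pi_u)$. By the minimax theorem [18], the distributions may be chosen after the joint law.

Fix that law, and take $G$ from Theorem 2. For each value of $(V,G)$, take $\varphi,\psi$ as in (7). We may assume that $\varphi(\omega)=\max_{\omega'}B_V(\omega,\omega')/\psi(\omega')$. Any two values of $\varphi$ then have ratio at most $3\cdot2^h$. Thus $G_*=\lceil\log\varphi(\omega)\rceil$ takes at most $h+3$ values given $(V,G)$.

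For each value of $(V,G,G_*)$, consider the vectors $\bar{\mathbf z}_V$ of the scenarios that can occur. Choose among them a basis of their span with maximum volume, coming from scenarios $\omega^1,\omega^2,\dots$, and let $\mathbf a$ be its sum.

By Cramer's rule, every vector under consideration has coefficients in $[-1,1]$ in this basis, so $\mathbf a$ dominates it. Since $a_0\le2d\rho$ and $\mathbf a\succeq3\eta\mathbf e_V$, (4) gives

$$\hat{\mathbf a}\in\mathcal A_V,\qquad\hat{\mathbf z}_V\preceq\hat{\mathbf a}\preceq2\mathbf a .$$

As $\varphi(\omega^i)\le2\varphi(\omega)$, it follows that

$$\mathbf s_V^\top\hat{\mathbf a}+2^{-h}\le2\sum_iB_V(\omega^i,\omega)\le4d\,\varphi(\omega)\psi(\omega).$$

Let $\pi_u$ be the average of the uniform distribution and the law of $\hat{\mathbf a}$ given $V=u$, or the uniform distribution if $\mathbb P(V=u)=0$. Keeping only the term $\hat{\mathbf a}$ in $c_V$ bounds (15) by

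$$q\big(H(G\mid V)+\log(h+3)+1\big)+\log(4d)+\Gamma(G)+\log3\le\log\lambda_0 .$$

This proves (14).

*Step 4: sampling.* This step is the usual net argument [12]. For a scenario $\omega$, let

$$\mathcal A_u(\omega)=\{\mathbf a\in\mathcal A_u:\ \mathbf a\succeq\hat{\mathbf z}_u,\ \ \mathbf s_u^\top\mathbf a+2^{-h}\le2^qc_u(\omega)\}.$$

Terms outside this set contribute at most half of the sum defining $c_u(\omega)^{-1/q}$. Each remaining term is at most $2^{h/q}\pi_u(\mathbf a)$. Therefore

$$\pi_u(\mathcal A_u(\omega))\ge\tfrac12(2^h\lambda_0)^{-1/q}=\Omega(2^{-\gamma h}).$$

The set $\mathcal A_u(\omega)$ is determined by $\hat{\mathbf z}_u$ and a half-space, so there are at most $(|\mathcal A_u|+1)^{d+2}$ such sets. By a union bound, $O(2^{\gamma h}\log\rho)$ independent samples from $\pi_u$ meet all of them with positive probability. Let $\mathcal U_u$ be such a sample.

*Step 5: the dominating configuration.* Fix a certified $\mathbf z$ with $\|\mathbf z_v\|\le1$. Let $\mathcal C_u$ be the convex hull of the elements of $\mathcal U_u$ that dominate $\mathbf z_u$. By Step 4 and (14),

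$$\max_{\mathbf s\in\mathcal S}\ \min_{\mathbf c\in\prod_u\mathcal C_u}\ \sum_u\mathbf s_u^\top\mathbf c_u\le2^q\lambda_0 .$$

Exchanging the maximum and the minimum gives $\mathbf c\in\prod_u\mathcal C_u$ with $\Psi(\mathbf c)\le2^q\lambda_0$. Hence there is a configuration $\mathbf y$ with all $\mathbf y_u\succeq\mathbf c_u$ and $\|\mathbf y_v\|\le2^{q+1}\lambda_0=O(2^{\gamma h})$. It is certified because $\mathbf c_u\in P_u$. All constants in this proof depend only on $d$ and $\gamma$, so a large enough $C_0$ gives i) and ii). ■

## 6 Constrained problems and stable games

Throughout this section, Assumptions 1 and 2 hold, and the constant $C$ may be enlarged.

### 6.1 Problems with a social mass constraint

Let $\Delta=\{\mathbf x\ge\mathbf 0:\sum_ix_i=1\}$ be the set of social states with unit mass.

**Corollary 1** *Under Assumption 3, if the feasible set of (1) is $\Delta$, the output in Theorem 1 can be required to lie exactly in $\Delta$.*

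**PROOF.** Run the protocol with the constraint $\sum_ix_i=1$ and accuracy $\varepsilon'=\varepsilon/(M+1)$. The output lies on a common grid. Its mass $S$ can thus be added exactly and broadcast, bit by bit, in $O(D+\Lambda\log M)$ steps. Then $\mathbf x/S\in\Delta$ and $\|\mathbf x/S-\mathbf x\|_\infty\le\varepsilon'$, so the payoff falls by at most $M\varepsilon'$. ■

**Proposition 3** *Suppose that two populations at distance $D$ contain nodes $i$ and $j$ that are not intersection nodes. For $\varepsilon<1/6$ and the constraint $\sum_ix_i=1$, every protocol with the accuracy guarantees of Theorem 1 needs at least $D$ steps.*

**PROOF.** For $f=x_i/2$, the output must have $x_i\ge1-2\varepsilon$. For $f=x_i/2+x_j$, it must have $x_i\le4\varepsilon$. The population containing $i$ cannot distinguish these cases in fewer than $D$ steps. ■

### 6.2 Problems with local constraints

Only the number of global constraints has to be bounded. Constraints within a population, such as balances at the junctions of a water network, can be arbitrarily many.

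**Corollary 2** *Add to (1) private constraints $\mathbf x^p\in\mathcal X^p$, with $\mathcal X^p$ closed and convex. If Assumption 3 holds for the resulting problem, then so does Theorem 1, with each $\mathbf x^p$ within distance $\varepsilon$ of $\mathcal X^p$ in $\|\cdot\|_\infty$.*

**PROOF.** Subtract $(2M/\varepsilon)\operatorname{dist}_\infty(\mathbf x^p,\mathcal X^p)$ from $f^p$, rescale, and apply Theorem 1. The penalized payoff of the output is at least $f^\star-\varepsilon$, where $f^\star$ is the constrained optimum. Since $0\le f\le M$, the distances sum to at most $\varepsilon$. ■

### 6.3 Stable games without a potential

Suppose that the fitness of node $i$ is $F_i(\mathbf x)=\sum_{p:\,i\in\mathcal V^p}F_i^p(\mathbf x^p)$. Each private map $\mathbf F^p$ is assumed continuous on its unit box, with entries in $[-1,1]$, and stable there:

$$(\mathbf F^p(\mathbf x^p)-\mathbf F^p(\mathbf y^p))^\top(\mathbf x^p-\mathbf y^p)\le0 .$$

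The Minty gap $\max_{\mathbf y\in\Delta}\mathbf F(\mathbf y)^\top(\mathbf y-\mathbf x)$ then vanishes on $\Delta$ exactly at the Nash equilibria.

**Corollary 3** *For such a game, suppose also that each population has at most $w$ neighbors in $\mathcal T$. A state in $\Delta$ with Minty gap at most $\varepsilon$ can be found within the bounds of Theorem 1.*

**PROOF.** The reduction uses Fitzpatrick's convex representation of a monotone map [10]. Introduce a common price $\pi\in[-M,M]$. For each link and each node shared by its ends, introduce a transfer in $[-M,M]$. Let $s_i^p$ be the net transfer into $p$ for node $i$, minus $\pi$ if $p$ owns $i$. Thus $\sum_ps_i^p=-\pi$. Define

$$\Xi=\pi+\sum_p\ \max_{\mathbf y^p\in[0,1]^{\mathcal V^p}}\big[\mathbf F^p(\mathbf y^p)^\top(\mathbf y^p-\mathbf x^p)+\mathbf s^{p\top}\mathbf y^p\big].$$

Each term is jointly convex in the state, the price and the transfers, with Lipschitz constant polynomial in $MN$. Inserting the restrictions of any $\mathbf y\in\Delta$ shows that $\Xi$ bounds the Minty gap from above.

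Let $\mathbf x^*$ be a Nash equilibrium and $\pi=\max_iF_i(\mathbf x^*)$. Choose the transfers so that $s_i^p=-F_i^p(\mathbf x^{*p})$ for every population that contains $i$ without owning it. On the subtree of $i$, this needs transfers of size at most $M$. By stability and the equilibrium conditions, the $p$-th maximum is at most $\mathbf s^{p\top}\mathbf x^{*p}$. Hence $\Xi\le0$ at this point.

After rescaling, minimizing $\Xi$ subject to $\sum_ix_i=1$ is a problem of the form (1) with width at most $w^2+w+1$. Solve it to accuracy $\varepsilon/(M+1)$ in the original units, and normalize $\mathbf x$ as in Corollary 1. This changes the gap by at most $M\varepsilon/(M+1)$. ■

## 7 Concluding remarks

On a known clique tree of bounded width, with boundedly many global constraints and $N/\varepsilon$ polynomial in $M$, populations with private concave Lipschitz objectives can agree on a solution in $O(D+M^\alpha)$ steps for every fixed $\alpha>0$. The protocol works in discrete time, needs no feasible initial state, and allows intersection nodes to carry zero mass at the optimum.

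The result concerns communication only. No efficient procedure for choosing the lists is given, and the constants from Theorem 2 are far too large for an implementation. The power of $\log(1/\varepsilon)$ grows as $\alpha$ decreases, so path following keeps the better bound at extremely small $\varepsilon$. It remains to determine how small the term $M^\alpha$ can be made for a given width, and whether the same bound can be reached with little local computation.
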